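# Asynchrony Does Not Imply Stationarity: Hidden Dynamics of Intrinsic Timescales in the Mean-Field Theory of Spiking Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constant firing rates and weak pairwise correlations are commonly taken as signs of a stationary network state. Van Meegen and van Albada assume stationarity to predict single-neuron autocorrelation times, or *intrinsic timescales*, in block-structured random spiking networks. We show that this assumption cannot be weakened to asynchrony. Our results concern the time-dependent mean-field equations of generalized linear model neurons with a common membrane time constant, Gaussian external input, and strong instantaneous inhibition. For the exponential nonlinearity and perfect balance, a network whose synapses are switched on converges to a stationary solution whenever one exists. For the error function nonlinearity, we embed any delayed network of $n$ logistic rate units into at most $3n$ spiking populations. Their intrinsic timescales encode a solution of the rate equations, up to an arbitrarily small residual, for all times. Meanwhile, to any prescribed accuracy, the firing rates and the means and variances of the voltages are constant, and pairwise correlations vanish. Two populations suffice to make every stationary solution underestimate the time-averaged timescale by an arbitrary factor. With a slow external input, the true timescale can be arbitrarily long while the predicted one is close to the membrane time constant, or vice versa. The examples require extremely bursty neurons. They mark a limit of the theory and are not proposed as models of cortex.

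## I. Introduction

Cortical neurons fire irregularly and with weak pairwise correlations, a state that is attributed to a dynamic balance of excitation and inhibition [1, 2]. Within this state, the autocorrelation of single neurons decays on timescales that vary systematically across areas [3]. Dynamic mean-field theory (DMFT) relates these timescales to the connectivity. It replaces the recurrent input by a Gaussian process whose covariance is determined self-consistently. The method was developed for rate networks [4] and extended to multiple populations [5, 6] and to spiking neurons [7, 8].

Van Meegen and van Albada [9] turned DMFT into a quantitative theory of intrinsic timescales in block-structured spiking networks. For generalized linear model (GLM) neurons, they closed the equations exactly for an exponential and an error function nonlinearity. They solve these equations in the stationary state, and they expect DMFT to be reliable whenever the network is asynchronous and irregular. This raises the question whether stationarity follows from asynchrony. If so, their predictions would extend to all asynchronous networks in their class.

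Earlier work leaves this open. In the nonstationary calculations of Lerchner et al. [7], the correlation functions essentially inherited their time dependence from the rates. Kadmon and Sompolinsky [6] derived the coupled response of means and variances at fixed points, and noted that a corresponding stability theory for fluctuating states is lacking. Self-consistent variances can be bistable [10, 11], and synaptic heterogeneity can induce oscillations that are visible in the mean activity [12]. Covariances [13] and bursts [14] have also been proposed as carriers of information. To our knowledge, sustained autonomous dynamics of the second-order statistics at constant rates has not been established for random spiking networks.

In this paper, we construct such dynamics. We first show that a monotonicity principle excludes it for the exponential nonlinearity, under perfect balance and for a network started with its synapses off. We then show that, at a fixed rate, a population with error function nonlinearity can either exponentiate or invert the noise that it receives. These two operations suffice to embed arbitrary logistic rate networks. Finally, we use the embedding to make the error of the stationary prediction arbitrarily large. All statements are about the mean-field equations, which we take as given.

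Section II states these equations and Section III contains the results. The longer proofs are in the Appendix.

## II. Time-Dependent Theory of Intrinsic Timescales

We use the GLM neurons of [9] and measure time in units of the membrane time constant. A neuron in population $\alpha$ fires as a Poisson process with intensity $\lambda=c^\alpha\phi(V)$, where $V$ is its input filtered with $e^{-t}$. The nonlinearity is either $\phi=\exp$ or the standard normal distribution function $\phi=\Phi$, the error function nonlinearity.

### A. Input statistics

The weights from population $\beta$ onto a neuron of population $\alpha$ enter through their summed mean $\bar g^{\alpha\beta}$ and summed variance $(g^{\alpha\beta})^2$. We let each population inhibit itself uniformly and without delay, $\bar g^{\alpha\alpha}=-\gamma$, and give it a constant drive $\gamma\nu$. All other connections have zero mean. Dale's law can be restored without changing the equations by splitting each population into identical excitatory and inhibitory halves.

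Before stationarity is imposed, the theory of [8, 9] describes the voltage as a Gaussian process with mean $\mu^\alpha$ and covariance $C^\alpha$ given by

$$\dot\mu^\alpha=-\mu^\alpha+\gamma\,[\nu-\nu^\alpha(t)],\tag{1}$$

$$C^\alpha(t,s)=C^\alpha_{\rm ext}(t,s)+\sum_\beta (g^{\alpha\beta})^2(\mathcal K M^\beta)(t-d^{\alpha\beta},s-d^{\alpha\beta}).\tag{2}$$

Here $d^{\alpha\beta}$ are delays, $\nu^\alpha$ and $M^\alpha$ are the first and second moments of the spike train, and

$$(\mathcal KM)(t,s)=\int_{-\infty}^t\!\int_{-\infty}^s e^{-(t-t')-(s-s')}M(t',s')\,ds'dt'.$$

External inputs are independent across neurons and trials. Our examples use only white noise and Ornstein–Uhlenbeck inputs, which together yield $C_{\rm ext}\propto e^{-|t-s|/T}$ for any $T\ge1$. *Perfect balance*, $\gamma=\infty$, means that Eq. (1) is replaced by $\nu^\alpha(t)=\nu$. Throughout, $u=t-s\ge0$ and $v^\alpha(t)=C^\alpha(t,t)$.

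To start the dynamics, we *switch on* certain synapses, which then transmit only spikes that arrive after $t=0$. Every loop in Eq. (2) will contain such a synapse with a positive delay. The network is thus feedforward and stationary for $t<0$, and the solution continues uniquely, one delay at a time.

A *stationary solution* is a bounded, time-translation invariant solution with all synapses on and with the external inputs of $t>0$. These are the solutions studied in [9].

### B. Output statistics

The spike train has the moments

$$\nu^\alpha(t)=\langle\lambda(t)\rangle,\qquad M^\alpha(t,s)=\nu^\alpha(t)\delta(t-s)+Q^\alpha(t,s),\qquad Q^\alpha=F^\alpha(C^\alpha).\tag{3}$$

The increasing function $F^\alpha$ gives $\langle\lambda(t)\lambda(s)\rangle$ in terms of the voltage covariance, at the given means and variances.

#### 1. Timescale

Let $\tilde Q^\alpha(t,s)$ be the second moment, across neurons, of their trial-averaged rates. It follows from two trials with the same connectivity and independent noise (see [8] for such replica equations):

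$$\tilde Q^\alpha=F^\alpha(\tilde C^\alpha),\qquad \tilde C^\alpha=\sum_\beta(g^{\alpha\beta})^2\mathcal K\tilde Q^\beta,\tag{4}$$

with the same delays and switches. For a stationary solution, we take the smallest solution of Eq. (4), obtained by iteration from $\tilde C=0$. Since $C_{\rm ext}\ge0$ in our examples, induction gives $0\le\tilde C\le C$ and $\tilde Q\le Q$. The intrinsic timescale at time $t$ is

$$\tau_c^\alpha(t)=\int_0^\infty\frac{Q^\alpha(t,t-u)-\tilde Q^\alpha(t,t-u)}{Q^\alpha(t,t)-\tilde Q^\alpha(t,t)}\,du.\tag{5}$$

For the stationary solutions of our examples, $\tilde Q$ is the plateau of $Q$ at long lags (Appendix C). Equation (5) is then exactly the definition used in [9].

#### 2. Asynchrony

We call a solution *$\varepsilon$-asynchronous* if, for all $\alpha,t,s$,

$$\begin{aligned}|\nu^\alpha(t)-\nu|&\le\varepsilon\nu, & |\tilde Q^\alpha(t,s)-\nu^2|&\le\varepsilon\nu^2,\\ |\mu^\alpha(t)-\mu^\alpha(s)|&\le\varepsilon\sqrt{v^\alpha(t)}, & |v^\alpha(t)-v^\alpha(s)|&\le\varepsilon v^\alpha(t).\end{aligned}\tag{6}$$

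By the first line, the trial-averaged rates of the neurons have a mean square deviation from $\nu$ of at most $3\varepsilon\nu^2$. In DMFT, distinct neurons covary only through these rates. By the Cauchy–Schwarz inequality, their cross-covariances therefore have a root mean square of at most $3\varepsilon\nu^2$. The second line excludes a visible collective modulation of the voltages.

## III. Generalized Linear Model Neurons

### A. Neuron dynamics

#### 1. Colored noise problem at a fixed rate

Suppose the rate equals $\nu$ at all times. For the exponential nonlinearity,

$$F(C)=\nu^2e^{C}.\tag{7}$$

For the error function nonlinearity, we write $c=\nu/\Phi(-h)$ with $h\ge 0$, so that $\mu=-h\sqrt{1+v}$. We call $h$ the threshold. Then $F/c^2$ is the probability that two standard normal variables with correlation

$$\rho=\frac{C(t,s)}{\sqrt{(1+v(t))(1+v(s))}}$$

both exceed $h$. Owen's formula [9, 15] gives

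$$F=\frac{c^2}{\pi}\int_a^\infty\frac{e^{-h^2(1+z^2)/2}}{1+z^2}\,dz,\qquad a=\sqrt{\frac{1-\rho}{1+\rho}},\tag{8}$$

$$\frac{\partial F}{\partial\rho}=\frac{c^2}{2\pi\sqrt{1-\rho^2}}\,e^{-h^2/(1+\rho)}.\tag{9}$$

The exponential nonlinearity is a limiting case. Take threshold $H$ and covariance $C/H^2$ with bounded $C\ge0$, and let $H\to\infty$. Equation (9) and $\Phi(-H)\sim e^{-H^2/2}/(\sqrt{2\pi}H)$ give $\partial F/\partial C\to\nu^2e^C$ uniformly. Since $F(0)=\nu^2$, Eq. (7) is recovered together with its derivative.

#### 2. Nearly white spike trains

By a *kernel* we mean a symmetric $P(t,s)=p(t)\delta(t-s)+\hat P(t,s)$ with bounded $p,\hat P\ge0$. *Input kernels* are also positive semidefinite. We define the *intensity*

$$I_P(t)=p(t)+2\int_0^\infty e^{-u}\hat P(t,t-u)\,du .$$

With $X=\mathcal KP$ and $x(t)=X(t,t)$, the variance obeys exactly

$$\dot x=-2x+I_P.\tag{10}$$

For $0<\eta\le1$, we call $P$ *$\eta$-white with profile $D$* if $|I_P(t)-D(t)|\le\eta$ for all $t$, and $\hat P\le\eta$ at all lags $u\ge\eta$. The profile is the signal that our populations exchange.

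#### 3. Amplifier

An *amplifier* obeys Eq. (7) and receives strong external white noise. Its covariance and output normalization are

$$C=ke^{-u}+X,\qquad Z=2\nu^2(e^k-1)/k.\tag{11}$$

Its neurons fire in brief bursts. At a fixed rate, additional variance makes the bursts rarer and larger.

**Lemma 1.** *Fix $L$ and $\eta$. For all sufficiently large $k$ and every input kernel with $I_P\le L$, the output $M/Z$ is $\eta$-white with profile $e^{x(t)}$.*

#### 4. Inverter

An *inverter* obeys Eq. (8), has a high threshold $h$, and receives a strong, slow external input:

$$C=h^2\Big[\tfrac T2e^{-u/T}+X\Big],\qquad T=2h^{3/2},\qquad \tau_0=4h^{-1/2},\qquad Z=2c\nu\tau_0.\tag{12}$$

Its neurons fire at their maximal rate during rare excursions above threshold. The rate fixes the total time spent there. White input noise breaks this time into shorter pieces and thereby *reduces* the output noise.

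**Lemma 2.** *Fix $L$ and $\eta$. For all sufficiently large $h$, the following holds for every input kernel $P$.*

*(a) If $P$ is $h^{-3}$-white with an $L$-Lipschitz profile $0\le D\le L$, then $M/Z$ is $\eta$-white with profile $1/(1+D)$. Moreover, $(1-\eta)c\nu\le Q(t,t)\le c\nu$.*

*(b) If $P$ is stationary and $\hat P\le h^{-3}$ at lags $u\ge h^{-3}$, then $I_{M/Z}\le2+\eta$, and $Q/Z\le\eta$ at lags $u\ge\eta$, however large $I_P$ is.*

Both lemmas are proved in Appendix B. The limit behind Lemma 2(a) is the classical high-level scaling of Gaussian exceedances [16, 17]. We need it uniformly over nonstationary inputs.

### B. Balanced random network

#### 1. Exponential nonlinearity: absence of hidden dynamics

**Theorem 1.** *Consider any network of exponential populations with perfect balance, stationary external input, and positive delays, and switch on all synapses at $t=0$. If a stationary solution exists, then $C^\alpha(t+r,s+r)$ converges to the smallest one as $r\to\infty$. Otherwise, some variance diverges.*

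*Proof.* The function $C_r(t,s)=C(t+r,s+r)$ is the solution with synapses switched on at time $-r$. By Eq. (7), the right-hand side of Eq. (2) increases pointwise with $C$. It also increases with $r$, because $M\ge0$. Induction in steps of the shortest delay shows that $C_r$ is nondecreasing in $r$ and lies below every stationary solution. If the variances stay bounded, the limit exists and is translation invariant. By monotone convergence, it solves Eq. (2). ∎

#### 2. Error function nonlinearity: existence of hidden dynamics

The inverter breaks this monotonicity. An amplifier followed by an inverter produces the logistic function $\sigma(y)=1/(1+e^{-y})$, and Eq. (10) supplies a leaky integration. These are the ingredients of a rate network.

**Theorem 2.** *Let $w\in\mathbb R^{n\times n}$, $b\in\mathbb R^n$, and $\nu,d,Y,\varepsilon>0$. There is a network of at most $3n$ populations with error function nonlinearity ($2n$ if all $w_{ij}\le0$), containing populations $B_1,\dots,B_n$, and a constant $\tau_0>0$, such that the following holds for all sufficiently large $\gamma\le\infty$.*

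*(i) For each $y^0\in[-Y,Y]^n$, a suitable white-noise input before $t=0$ yields an $\varepsilon$-asynchronous solution with*

$$\big|\tau_c^{B_i}(t)/\tau_0-\sigma(y_i(t))\big|\le\varepsilon\quad\text{for all }t.\tag{13}$$

*Here $y(t)=y^0$ for $t\le0$, and for all $t>0$*

$$\tfrac12\dot y_i=-y_i+b_i+\sum_jw_{ij}\,\sigma(y_j(t-d))+e_i(t),\qquad|e_i(t)|\le\varepsilon.\tag{14}$$

*(ii) Stationary solutions exist, and each of them satisfies Eqs. (13) and (14) with a constant $y$.*

Unit $i$ consists of an amplifier $A_i$, realized with a large threshold $H$, and two inverters $B_i$ and $B_i'$ with thresholds $h$ and $h'$. Write $\mathsf M=M/Z$ and $w^\pm=\max(\pm w,0)$. We choose the variances $(g^{\alpha\beta})^2$ so that the input kernels in Eqs. (11) and (12) are

$$\begin{aligned}P^{B_i}&=e^{-\theta_i}\mathsf M^{A_i},\\ P^{B_i'}&=m^{-1}\mathsf M^{B_i},\\ P^{A_i}&=p_i(t)\delta(t-s)+2\sum_j\big[w_{ij}^-\mathsf M^{B_j}+m\,w_{ij}^+\mathsf M^{B_j'}\big].\end{aligned}\tag{15}$$

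The synapses in the last line have delay $d$ and are switched on at $t=0$. The others are always on and have no delay. The constant $m$ is large, and

$$\theta_i=Y+|b_i|+b_i+m\sum_jw_{ij}^+,\qquad p_i(t)=\begin{cases}2(\theta_i-y_i^0),&t<0,\\2(Y+|b_i|),&t\ge0.\end{cases}$$

The populations $B_i'$ are omitted if $w^+=0$.

Let $x_i$ be the variance in Eq. (10) for $A_i$. By the lemmas, $B_i$ emits the profile $r_i=\sigma(\theta_i-x_i)$, and $B_i'$ emits $1/(1+r_i/m)\approx1-r_i/m$. Equation (10) then becomes Eq. (14) with $y_i\approx\theta_i-x_i$.

The difficulty is that an inverter needs an input far whiter than its own output, so inverters alone cannot be joined into a loop by Lemma 2. The amplifier resolves this: its output is arbitrarily white for *any* input of bounded intensity. Appendix C gives the proof.

Equation (14) is as general as low-dimensional dynamics can be. Finite sums $\sum_j\mathbf c_j\sigma(\mathbf a_j\cdot\mathbf q+b_j)$ are uniformly dense among continuous functions on a compact set [18]. Given a Lipschitz vector field $\mathbf f$, approximate $\mathbf q+\mathbf f(\mathbf q)/2$ in this way and set $w_{ij}=\mathbf a_i\cdot\mathbf c_j$. For $d=0$ and $e=0$, the substitution $y_i=\mathbf a_i\cdot\mathbf q+b_i$ then embeds $\dot{\mathbf q}\approx\mathbf f(\mathbf q)$, as in [19]. By Gronwall's inequality, small $d$ and $\varepsilon$ preserve the approximation on any finite time interval.

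#### 3. Error function nonlinearity: failure of the stationary prediction

A single unit with strong delayed negative feedback oscillates, by a familiar mechanism [20]:

$$\tfrac12\dot y=-y+b-b^2\sigma(y(t-d))+e(t).\tag{16}$$

For large $b$, every constant solution has $\sigma(y)\le3/b$. The oscillating solution has a time average of $\sigma(y)$ of at least $d/(4\ln b)$ (Appendix D).

**Corollary 1.** *For all $\nu,d,\varepsilon,\Gamma>0$, there is a network of two populations with error function nonlinearity and an $\varepsilon$-asynchronous solution in which the timescale $\tau_c(t)$ of one population oscillates forever. Every stationary solution assigns this population a timescale $\tau_c^{\rm stat}$ with*

$$\liminf_{t\to\infty}\frac1t\int_0^t\tau_c(t')\,dt'\ \ge\ \Gamma\,\tau_c^{\rm stat}.$$

#### 4. Error function nonlinearity: long timescales

The timescales in Corollary 1 are shorter than the membrane time constant. However, the hidden oscillation can also decide whether a downstream population expresses a slow external input or masks it with white noise (Appendix D).

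**Corollary 2.** *For all $\nu,d,\varepsilon>0$ and $\tau_*>1$, there is a network of at most ten populations with error function nonlinearity and an $\varepsilon$-asynchronous solution with the following property. One population, which receives external input with correlation time $\tau_*$, has $|\tau_c(t)-\tau_*|\le\varepsilon$ at all times, whereas every stationary solution gives $|\tau_c-1|\le\varepsilon$. There is also such a network with the two values exchanged.*

## IV. Discussion

Stationarity is an independent assumption of the theory of intrinsic timescales. No positive tolerance in Eq. (6) guarantees, across all networks, that the stationary prediction is correct within any fixed factor. The error cannot be removed by choosing another stationary solution or by improving the numerical solver, since the corollaries cover all stationary solutions. By Theorem 2, a theory for all asynchronous networks has to accommodate the dynamics of arbitrary logistic rate networks.

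The construction also shows that balance, which makes the population rates linear in the drive [1], leaves room for nonlinear computation in the second-order statistics. This computation uses only the variances of random weights. It does not appear in the firing rates or pairwise correlations, but it does appear in time-resolved single-neuron autocorrelations.

Our examples contradict neither the Gaussian approximation nor the simulations of [9]. They need peak rates far above the mean rate, very large bursts, and instantaneous inhibition. We have not estimated the network size at which the mean-field equations become accurate for such parameters. It remains open whether hidden dynamics occurs at physiological parameters, in a single population, or for integrate-and-fire neurons.

## Appendix

### A. Filtered kernels

Ordering the two time arguments in $\mathcal K$ gives $x(t)=\int_{-\infty}^te^{-2(t-t')}I_P(t')\,dt'$, which is Eq. (10). Splitting the $t'$ integral at $s$ gives

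$$X(t,s)=e^{-u}x(s)+R,\qquad R=\int_s^te^{-(t-t')}\Big[\int_{-\infty}^se^{-(s-s')}\hat P(t',s')\,ds'\Big]dt'.\tag{A1}$$

The bracket is at most $\tfrac12e^{t'-s}I_P(t')$.

Now let $P$ be an input kernel with $I_P\le L$. Then $0\le x\le L/2$ and $|\dot x|\le L$, and the Cauchy–Schwarz inequality gives $0\le X\le L/2$. For $u\le1$ we have $R\le2Lu$. Hence, at all lags,

$$|X(t,s)-x(t)|\le4Lu.\tag{A2}$$

If in addition $\hat P\le\eta$ at lags of at least $\eta$, the bracket is at most $\eta$ for $t'-s\ge\eta$. Hence, at all lags,

$$0\le R\le(2L+1)\eta.\tag{A3}$$

### B. Amplifier and inverter

Both proofs are causal: hypotheses up to a given time yield the conclusions up to that time.

#### 1. Proof of Lemma 1

By Eqs. (7) and (11),

$$I_{M/Z}(t)=\frac\nu Z+\int_0^\infty e^{X(t,t-u)}\,\frac{ke^{-u}e^{ke^{-u}}}{e^k-1}\,du .$$

The fraction under the integral is a probability density. Its mass beyond any $u>0$ is $(e^{ke^{-u}}-1)/(e^k-1)$, which tends to zero. By Eq. (A2) and $X\le L/2$, the intensity converges to $e^{x(t)}$, uniformly in $t$ and $P$. For $u\ge\eta$, we have $Q/Z\le k\,e^{ke^{-\eta}+L/2}/(e^k-1)\to0$. ∎

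#### 2. Proof of Lemma 2

The right-hand side of Eq. (8) equals $c\nu$ at $a=0$. Thus $Q=c\nu\,\Psi_h(ha)$, where

$$\Psi_h(r)=\frac{\int_r^\infty f_h}{\int_0^\infty f_h},\qquad f_h(z)=\frac{e^{-z^2/2}}{1+z^2/h^2}.$$

As $h\to\infty$, $\Psi_h(r)$ converges uniformly to $\Pr(|N|>r)$, with $N$ standard normal. Since $f_h(z+r)\le e^{-r^2/2}f_h(z)$ for $z,r\ge0$, and $a^2\ge(1-\rho)/2$,

$$Q\le c\nu\,e^{-h^2(1-\rho)/4}.\tag{B1}$$

Set $\Sigma_t=h^{-2}+T/2+x(t)$, so that $\rho=[\tfrac T2e^{-u/T}+X]/\sqrt{\Sigma_t\Sigma_s}$. Then

$$2\sqrt{\Sigma_t\Sigma_s}\,(1-\rho)=2h^{-2}+T(1-e^{-u/T})+S-\big(\sqrt{\Sigma_t}-\sqrt{\Sigma_s}\big)^2,\tag{B2}$$

where $S=x(t)+x(s)-2X(t,s)$. By Eq. (A1),

$$S=\int_s^te^{-2(t-t')}I_P(t')\,dt'+(1-e^{-u})^2x(s)-2R.\tag{B3}$$

*(a)* Here $x$ is bounded, so $\Sigma_t=\tfrac T2(1+o(1))$. The Cauchy–Schwarz inequality gives

$$S\ge\big(\sqrt{x(t)}-\sqrt{x(s)}\big)^2\ge\big(\sqrt{\Sigma_t}-\sqrt{\Sigma_s}\big)^2.$$

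Equation (B2) therefore implies

$$1-\rho\ge\tfrac12(1-e^{-u/T})\ge\tfrac14\min(u/T,1).\tag{B4}$$

Put $u=\tau_0z$ and note that $h^2\tau_0=2T$. By Eq. (B1),

$$Q/(c\nu)\le e^{-z/8}+e^{-h^2/16}.\tag{B5}$$

This gives $Q/Z\le\eta$ at lags $u\ge\eta$ for large $h$.

By Eqs. (A3) and (B3), the right-hand side of Eq. (B2) equals $(1+D(t))u+O(u^2+h^{-2})$ for $u\le1$. Hence $h^2a^2\to(1+D(t))z$, uniformly in $t$, $P$, and bounded $z$. The case $z=0$ gives the claim about $Q(t,t)$. Equation (B5) controls large $z$, and $\nu/Z\to0$. Thus, uniformly,

$$I_{M/Z}(t)=\frac\nu Z+\int_0^\infty e^{-\tau_0z}\Psi_h(ha)\,dz\ \to\ \int_0^\infty\Pr\big(N^2>(1+D(t))z\big)\,dz=\frac1{1+D(t)}.$$

*(b)* Now $I=I_P$ is constant, $x=I/2$, and $S=I(1-e^{-u})-2R$. Using Eq. (A3) and $T(1-e^{-u/T})\ge1-e^{-u}$, we obtain

$$2\Sigma(1-\rho)\ge(1+I)(1-e^{-u}-4h^{-3}).$$

The ratio $(1+I)/(2\Sigma)$ lies between $1/(T+1)$ and $1$. By Eq. (B1),

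$$Q\le c\nu\,e^{1/h}\exp\Big[-\frac{h^2(1-e^{-u})}{4(T+1)}\Big].$$

This gives the bound at lags $u\ge\eta$. Integrating against $e^{-u}$ gives

$$I_{M/Z}\le\frac\nu Z+\frac{4(T+1)e^{1/h}}{h^2\tau_0}=2+o(1).\qquad∎$$

### C. Proof of Theorem 2

We may assume $\varepsilon\le1$.

#### 1. Order of the parameters

Let $W=1+\max_i\sum_j|w_{ij}|$ and fix $m\ge2W^2/\varepsilon$. The weights in each line of Eq. (15) sum to at most $2mW$.

Put $L_0=\sup p_i+6mW$, with the supremum over $i$, $t$, and $y^0$. As long as the inverter outputs $\mathsf M$ have intensities of at most $3$, we have $I_{P^{A_i}}\le L_0$. The functions $e^{x_i-\theta_i}$ and $r_i/m$ are then bounded by $L=L_0e^{L_0/2}$ and are $L$-Lipschitz.

Next, fix a small $\eta$. Constants in $O(\cdot)$ do not depend on $\eta$ or on any later choice. We take the remaining parameters sufficiently large in the following order:

1. $h'$, so that Lemma 2 holds with tolerance $\eta/2$.
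2. $h$, so that Lemma 2 holds with tolerance $\tfrac12\min(\eta,h'^{-3})$. Inverter rates are bounded, so now *every* solution has $I_{P^{A_i}}\le L^*$, for a constant $L^*$ independent of the later choices.
3. $k$, so that Lemma 1 holds with $L^*$ and tolerance $\tfrac12h^{-3}$.
4. $H$, and finally $\gamma$.

The further largeness requirements below respect this order. The constant $\tau_0$ of the theorem is $4h^{-1/2}$.

#### 2. Reduction to a fixed rate

All rates are bounded. By Eq. (10), the variances are therefore bounded and Lipschitz, uniformly in $\gamma$. For a population with threshold $h$ and any $\zeta>0$, the curves $\mu_\pm=(-h\pm\zeta)\sqrt{1+v}$ correspond to constant rates $\nu_-<\nu<\nu_+$. Choose $\gamma$ with

$$\gamma|\nu_\pm-\nu|\ge\sup(|\mu_\pm|+|\dot\mu_\pm|).$$

Wherever $\mu>\mu_+$, Eq. (1) gives $\frac d{dt}(\mu-\mu_+)\le-(\mu-\mu_+)$. The difference would then grow without bound backward in time, although $\mu$ is bounded. Hence $\mu\le\mu_+$, and likewise $\mu\ge\mu_-$.

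The derivative $\partial F/\partial\rho$ is $c^2$ times the bivariate normal density at the two values of $\mu/\sqrt{1+v}$, and $\rho$ stays in a compact subset of $[0,1)$. As $\zeta\to0$, the rate, $F$, and its derivative thus approach their fixed-rate values up to factors that tend uniformly to one. For large $H$, the same holds for the amplifiers with respect to Eq. (7). Consequently, the lemmas apply to the actual populations with twice the tolerances listed above.

#### 3. The rate equation

Suppose $I_{P^{A_i}}\le L_0$ for all $i$ and all times before $t_1$, which is true for $t_1=0$. Since $\theta_i\ge0$ and $m\ge1$, we can apply Lemma 1 and then Lemma 2(a) twice. Before $t_1$, the outputs $\mathsf M^{B_i}$ and $\mathsf M^{B_i'}$ are therefore $\eta$-white with profiles $r_i$ and $1/(1+r_i/m)$. Their intensities are below $3$, so the assumed bound extends to $t_1+d$. By induction, it holds at all times.

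For $t\ge\eta$, the switch removes only lags above $\eta$, which changes each of these intensities by at most $2\eta$. Since $|m/(1+r/m)-(m-r)|\le1/m$ for $0\le r\le1$,

$$\Big|\tfrac12I_{P^{A_i}}(t)-\theta_i+b_i+\sum_jw_{ij}r_j(t-d)\Big|\le\frac Wm+O(\eta).\tag{C1}$$

For $0\le t<\eta$, the left-hand side is $O(1)$. Define $y$ by $y=y^0$ for $t\le0$ and

$$\tfrac12\dot y_i=-y_i+b_i+\sum_jw_{ij}r_j(t-d).$$

Because $x_i=\theta_i-y_i^0$ for $t\le0$, Eqs. (10) and (C1) give

$$|r_i-\sigma(y_i)|\le|\theta_i-x_i-y_i|\le W/m+O(\eta)\tag{C2}$$

at all times. For small $\eta$, this proves Eq. (14).

For a stationary solution, there is no initial interval from which to start the induction. However, Lemma 1 applies because of the bound $L^*$. Lemma 2(b), applied to $B_i$ and then to $B_i'$, bounds their output intensities by $3$. Hence $I_{P^{A_i}}\le L_0$ and Lemma 2(a) applies. Equation (C1) then gives Eq. (14) for the constants $y_i=\theta_i-x_i$.

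#### 4. Asynchrony

Let $\tilde P$ be obtained from Eq. (15) by dropping $p_i$ and replacing $M$ with $\tilde Q$, and put $\tilde X=\mathcal K\tilde P$. If all presynaptic populations $\beta$ satisfy $\tilde Q^\beta\le2\nu^2$, then

$$\tilde X^\alpha\le4mW\nu^2/\min_\beta Z^\beta .$$

Each $Z$ diverges with its parameter $h'$, $h$, or $k$. For an amplifier, $\nu^2e^{\tilde X}$ is thus close to $\nu^2$. For an inverter, the corresponding correlation satisfies $\tilde\rho\le\tilde X$, and the presynaptic $Z$ is made large after the inverter's own threshold is fixed. Continuity of $F$ at $\rho=0$ again makes $\tilde Q$ close to $\nu^2$.

In both cases we obtain $|\tilde Q^\alpha-\nu^2|\le\varepsilon\nu^2$, which reproduces the assumption. The bound follows by induction over time steps or, for stationary solutions, over the iteration that defines $\tilde Q$.

Since $x=O(1)$, the relative variation of $v$ is $O(1/k)$ for amplifiers and $O(1/T)$ for inverters. At a fixed rate, $\mu=-h\sqrt{1+v}$, with $H$ in place of $h$ for amplifiers. Hence $|\mu(t)-\mu(s)|/\sqrt{v(t)}$ is $O(k^{-1/2})$ and $O(h^{-1/2})$, respectively. With $\zeta$ small, Eq. (6) follows.

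#### 5. Long lags and the timescale

Put $E^\alpha=(M^\alpha-\tilde Q^\alpha)/Z^\alpha\ge0$, and set $T^\alpha=1$ for amplifiers. For $u\ge1$, the mean value theorem gives

$$E^\alpha\le\chi^\alpha\big[e^{-u/T^\alpha}+X^\alpha-\tilde X^\alpha\big].\tag{C3}$$

For amplifiers, $\chi=O(k^2e^{k/e-k})$. For inverters, Eq. (B4) gives $1-\rho\ge1/(4T)$. Equation (9) and $\frac1{1+\rho}\ge\frac12+\frac{1-\rho}4$ then bound $\chi$ by a power of $h$ times $e^{-\sqrt h/32}$. In both cases, $\chi^\alpha T^\alpha$ can be made arbitrarily small.

For $|u|\ge1$, let $\mathcal E(u)$ be the supremum of $E^\alpha$ over all populations and all pairs of times at lag $|u|$. Set $\mathcal E=0$ otherwise. We split $P-\tilde P$ at lag $1$.

- The part at shorter lags has bounded intensity. By Eq. (A1), it contributes $O(e^{-u})$ to $X-\tilde X$.
- The remaining part is at most $2mW\mathcal E$. On functions of the lag, $\mathcal K$ is convolution with the probability density $\tilde\kappa(u)=\tfrac12e^{-|u|}$.

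Once $2mW\chi^\alpha\le\frac12$, Eq. (C3) yields

$$\mathcal E\le f+\tfrac12\,\tilde\kappa*\mathcal E,\qquad f(u)=O(1)\sum_\alpha\chi^\alpha e^{-|u|/T^\alpha}.$$

Since $\mathcal E$ is bounded, iteration gives $\mathcal E\le\sum_{j\ge0}2^{-j}\tilde\kappa^{*j}*f$. Thus $\mathcal E(u)\to0$ at long lags, so $\tilde Q$ is the plateau of $Q$ in a stationary solution. We can also arrange that $\int\mathcal E\le\eta$.

For $B_i$ and large $h$, both $\nu^{B_i}/Z$ and $\tilde Q/Z$ are below $\eta$. Because $\mathsf M^{B_i}$ is $\eta$-white with profile $r_i$, the integrated numerator of Eq. (5) equals $\tfrac Z2(r_i+O(\eta))$. By Lemma 2(a), the denominator equals $c\nu(1+O(\eta))$. Hence $\tau_c^{B_i}=\tau_0(r_i+O(\eta))$, and Eq. (C2) gives Eq. (13).

#### 6. Existence of stationary solutions

Consider tuples $(X^\alpha)$ of even, nonnegative, positive semidefinite functions of the lag, with a common bound and a common Lipschitz constant. They form a convex set that is compact under locally uniform convergence.

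Given $X$, the stationary form of Eq. (1) determines $\mu$ uniquely and continuously, because the rate increases with $\mu$. The map $X\mapsto\tilde\kappa*P$ is then continuous by dominated convergence. Since all rates are bounded, it maps the set into itself if the two constants are large enough. The Schauder–Tychonoff theorem provides a fixed point. ∎

### D. Oscillator and readout

#### 1. Proof of Corollary 1

Take $b$ large and apply Theorem 2 to Eq. (16), with $Y=b$ and tolerance $\min(\varepsilon,1/b)$.

A constant solution satisfies $b^2\sigma(y)=b-y+e$. If $y\ge-b$, this gives $\sigma(y)\le3/b$. Otherwise $\sigma(y)\le e^{-b}\le3/b$. Hence $\tau_c^{\rm stat}\le4\tau_0/b$.

Now choose any $y^0\in[-b,-\sqrt b]$ and write Eq. (16) as $\frac12\dot y=-y+G(t)$. Both $G$ and $y$ remain in $[-b^2,2b]$. Moreover,

$$y(t-d)\le-\sqrt b\ \Rightarrow\ G(t)\ge b/2,\qquad y(t-d)\ge0\ \Rightarrow\ G(t)\le-b^2/3 .$$

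Call $t_0\ge0$ an *onset* if $y(t_0)=-\sqrt b$ and $y\le-\sqrt b$ on $[t_0-d,t_0]$. By the first implication, an onset exists. After each onset, the following happens for large $b$.

1. On $[t_0,t_0+d]$ we have $G\ge b/2$. Hence $y\ge0$ on $[t_0+d/2,\,t_0+d]$.
2. On $[t_0+3d/2,\,t_0+2d]$ we therefore have $G\le-b^2/3$. Hence $y\le2b-\frac{b^2}3(1-e^{-d})e^{-2d}<-\sqrt b$ on $[t_0+2d,\,t_0+3d]$.
3. From then on, $G\ge b/2$ until $y$ returns to $-\sqrt b$. This takes at most $\frac12\ln(2b+1)$, and the return time is again an onset.

We obtain an infinite sequence of onsets with gaps between $3d$ and $\ln b$. In each cycle, $\sigma(y)\le e^{-\sqrt b}$ at the onset, and $\sigma(y)\ge\frac12$ for a time of at least $d/2$. By Eq. (13), $\tau_c(t)$ oscillates forever, with a long-time average of at least $\tau_0[d/(4\ln b)-1/b]$. The ratio of this value to $4\tau_0/b$ diverges with $b$. ∎

#### 2. Proof of Corollary 2

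Call the unit in Eq. (16) $y_1$ and add

$$\tfrac12\dot y_2=-y_2-b+b^{3/2}\sigma(y_1(t-d))+e_2,\qquad\tfrac12\dot y_3=-y_3-b+b^4\sigma(y_2(t-d))+e_3 .$$

Apply Theorem 2 with $Y=b^2$, the same tolerance as before, and $\eta\le1/b$. In a constant solution, $\sigma(y_1)\le3/b$ implies $y_2\le-b/2$ and then $y_3\le-b/2$.

For $y^0=(-\sqrt b,-b,b^2)$, the first onset is at $t=0$. We always have $y_2\ge-b-1$. Step 1 above then gives $y_2\ge0$ on $[t_0+7d/4,\,t_0+2d]$ after each onset. Furthermore,

$$y_3(t)\ge-b-1+b^2e^{-2t}+2b^4\int_0^te^{-2(t-t')}\sigma(y_2(t'-d))\,dt' .$$

For $t\le3d$, the third term is at least $b^2e^{-6d}$. For $t\ge3d$, the last term is at least $\frac d4e^{-d/2}b^2$, because successive onsets are at most $\ln b$ apart. Thus $y_3\ge b$ at all times.

Consequently, $\sigma(y_3)=\iota+O(1/b)$, with $\iota=0$ in every stationary solution and $\iota=1$ in the time-dependent one. Replacing $y_3$ by $-y_3$ exchanges the two values.

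Add a readout population with $c=2\nu$, so that $\mu=0$ and its rate is exactly $\nu$. Give it the covariance

$$C=\xi\big[e^{-u/\tau_*}+2\Lambda\,\mathcal K\mathsf M^{B_3}\big].$$

Then $C-\tilde C=\xi[e^{-u/\tau_*}+2\Lambda\mathcal KE]$, where $E=E^{B_3}$ has intensity $\iota+O(1/b)$.

Apply Eq. (A1) to $E$. At lags above $\eta$, the kernel $E$ is bounded by $\eta\mathbf 1_{[\eta,1]}+\mathcal E$, whose integral is at most $2\eta$. For $t'-s<\eta$, the bracket in Eq. (A1) is bounded by an absolute constant. Hence $\int_0^\infty R\,du=O(1/b)$. Both $2\mathcal KE(t,t)$ and $2\int_0^\infty\mathcal KE(t,t-u)\,du$ therefore equal $\iota+O(1/b)$, with absolute constants.

As $\xi\to0$, Eq. (9) shows that $\partial F/\partial C$ becomes constant, uniformly in time. The timescale of the readout then tends uniformly to

$$\frac{\tau_*+\Lambda\,(\iota+O(1/b))}{1+\Lambda\,(\iota+O(1/b))}.$$

Choose $\Lambda$ large, then $b$ large, then $\xi$ small. The timescale is within $\varepsilon$ of $\tau_*$ for $\iota=0$ and within $\varepsilon$ of $1$ for $\iota=1$. The readout also satisfies Eq. (6): its mean and rate are constant, its variance varies by a relative amount $O(\Lambda/b)$, and $\tilde Q\to\nu^2$ as $\xi\to0$. ∎
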